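\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\g}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{Exact Gaussian Noise in Private Federated Learning\\ with Optimal Worst-Case Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hasırcıoğlu and Gündüz showed that a trusted server can recover the average of $N$ quantized gradients in $\R^m$, each of norm at most $C$, with an error that is exactly $\cN(0,\frac{\sigma^2}{N}\I_m)$. Their messages have at least $m$ bits and no maximum length. We determine, up to absolute constants and for all parameters, how short the longest message can be. With $\rho=C^2/\sigma^2$ and random seeds supplied by the server, the answer is $\Theta\big(1+m\log(1+\rho/m+\sqrt{\rho/(mN)})\big)$ bits per client. At a fixed noise level for the average, one bit per client for the whole gradient suffices once there are enough clients. Our protocol beats every scheme that decodes independent clients separately, by a factor of order up to $\sqrt N$. Its expected message length is also of optimal order, and its privacy guarantee is nearly unchanged when all other clients collude.
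\end{abstract}

\section{Introduction}
In federated learning (FL), clients train a common model by repeatedly sending gradients to a parameter server (PS) \cite{mcmahan}. The gradients are long vectors, so the uplink is a bottleneck. The models that the PS sends back can also disclose individual training samples. The usual remedy for the second problem is to add Gaussian noise to the average gradient, which gives differential privacy (DP) \cite{dwork}.

\begin{defn}
A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in\cO]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in\cO]+\delta$ for every event $\cO$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one sample.
\end{defn}

When the PS is trusted, compression can supply this noise. Hasırcıoğlu and Gündüz \cite[Theorem 1]{hg} proved that subtractive dithering with a random step size lets the PS compute
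\begin{equation}\label{eq:exact}
\g\sim\cN\Big(\frac1N\sum_{i=1}^N x_i,\ \frac{\sigma^2}{N}\I_m\Big)
\end{equation}
from quantized versions of the gradients $x_1,\dots,x_N$. Since the law is exact, every privacy or convergence analysis of the Gaussian mechanism applies to $\g$ without change. The scheme spends at least one bit per coordinate. Its step size can be arbitrarily small, so no fixed budget accommodates all of its messages.

Later work reduced the cost of \eqref{eq:exact}. Let $\|x_i\|\le C$ and $\rho=C^2/\sigma^2$. The shifted layered quantizer of Hegazy et al.\ \cite{hegazy} admits a fixed-length code, which still has at least $m$ bits. Their aggregate Gaussian mechanism uses randomness common to all clients, and is analyzed in expected length. The Poisson private representation (PPR) of Liu et al.\ \cite{ppr} has expected length $\frac m2\log_2(1+\rho/m)$ plus a logarithmic term and also gives some local privacy, but its messages are unbounded. The recent scheme of Xu et al.\ \cite{xu} likewise controls expected length, and that of Rowan et al.\ \cite{rowan} treats finite input alphabets. Coordinate subsampling \cite{csgm} uses fewer than $m$ bits but gives up \eqref{eq:exact}. To our knowledge, the cost of \eqref{eq:exact} under a hard limit on the message length has not been determined.

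We show that this cost is $\Theta(1+\Psi)$ bits per client, where
\begin{equation}\label{eq:psi}
\Psi=m\log_2\Big(1+\frac{\rho}{m}+\sqrt{\frac{\rho}{mN}}\Big).
\end{equation}
Theorem~\ref{thm:main} gives the protocol and Theorem~\ref{thm:lower} the converse. Table~\ref{tab} compares the results in terms of $R=C\sqrt N/\sigma$, the ratio of the gradient bound to the noise level in $\g$. When $\rho\le m$, all clients together send $O(N+R^2+R\sqrt m)$ bits, with probability one.

\begin{table}[h]
\centering
\caption{Bits per client to achieve \eqref{eq:exact}, when $\rho=R^2/N\le m$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Scheme & Expected length & Worst-case length\\
\midrule
Dithering \cite{hg} & $\ge m$ & unbounded\\
Shifted layered quantizer, fixed-length code \cite{hegazy} & $\ge m$ & $\ge m$\\
PPR \cite{ppr} & $O(1+R^2/N)$ & unbounded\\
Best separable protocol (Section~\ref{sec:lower}) & $O(1+R^2/N)$ & $\Theta(1+R\sqrt{m/N})$\\
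Proposed protocol (optimal) & $O(1+R^2/N)$ & $\Theta(1+(R^2+R\sqrt m)/N)$\\
\bottomrule
\end{tabular}
\end{table}

The idea is that only the error of the average has to be Gaussian, so the PS need not reconstruct any single gradient. It asks the clients to flip slightly biased coins, pools the outcomes for each coordinate, and converts the two counts into an exact Gaussian sample. The number of coins required is unbounded. On the rare occasions when it is too large, the PS guesses the outcomes and the clients confirm or deny the guess with one bit. The PS compensates exactly for wrong guesses by making these requests more often. The conversion and the compensation (Lemmas~\ref{lem:factory} and~\ref{lem:cap}) are the main new steps.

\section{Problem Setting}
We study one round of distributed stochastic gradient descent, as in \cite{hg}. Client $i$ includes each of its samples in a batch independently with probability $p$, and the expected batch size is $B$. It clips the sample gradients to norm $C$ and divides their sum by $B$. An oversized batch can produce a vector of norm above $C$, so the result is projected onto the ball of radius $C$ to give $x_i$. We use only two facts: $\|x_i\|\le C$, and adding, removing or replacing one sample in the batch moves $x_i$ by at most $2C/B$. (Without the projection, both hold with $C/p$ and $B/p$ in place of $C$ and $B$.) Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $s=\sigma/\sqrt N$.

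In a \emph{protocol}, the PS draws randomness $U$ independently of the data and privately gives client $i$ a seed $U_i$, which is a function of $U$. From $x_i$, $U_i$ and its own randomness, the client computes a message $M_i$ in a prefix-free code that may depend on $U_i$. The PS outputs a function $\g$ of $(U,M_1,\dots,M_N)$. The protocol is \emph{exact} if \eqref{eq:exact} holds for all inputs in the ball. Its \emph{worst-case length} $b$ is the length of its longest codeword. Its \emph{expected length} $\bar b$ is the supremum of $\E|M_i|$ over clients and inputs.

The seeds may be correlated, as in the model of \cite{hegazy}. We call a protocol \emph{separable} if $U=(U_0,\dots,U_N)$ has independent components and $\g=d_0(U_0)+\sum_i d_i(M_i,U_i)$ for some maps $d_i$. The first three schemes in Table~\ref{tab} are separable. Our main protocol is not.

\medskip\noindent\textbf{Threat Model:} The PS is trusted, and the clients follow the protocol. An outside observer sees $\g$. A coalition of clients sees $\g$ together with the data, seeds, private randomness and messages of its members, and we protect the samples of the remaining clients. The distinction matters. In the dithering scheme each client knows its own quantization error, so $k$ colluding clients can reduce the noise variance from $\sigma^2/N$ to $(N-k)\sigma^2/N^2$.

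To state the guarantees, let $\Phi$ be the standard normal distribution function and put
\[
\mu=\frac{2C}{\sigma B\sqrt N},\qquad
\delta_G(\varepsilon',\mu)=\Phi\Big(\frac\mu2-\frac{\varepsilon'}{\mu}\Big)-e^{\varepsilon'}\Phi\Big(-\frac\mu2-\frac{\varepsilon'}{\mu}\Big).
\]

\section{Proposed Method}
We need four lemmas. The first spreads a gradient evenly over coordinates. It is Kashin's representation, obtained by the truncation method of Lyubarskii and Vershynin \cite{lv} and used for private mean estimation in \cite{trilemma,pbm}. We include a proof because our privacy analysis needs a Lipschitz constant close to one.

\begin{lemma}\label{lem:flat}
Let $\gamma\in(0,1]$ and $n=\lceil256m/\gamma\rceil$. There are $\kappa\ge1$ depending only on $\gamma$, a matrix $F\in\R^{m\times n}$ with $FF^\top=\I_m$, and a $(1+\gamma/2)$-Lipschitz map $f$ on the ball of radius $C$, such that $Ff(x)=x$ and $\|f(x)\|_\infty\le\kappa C/\sqrt n$.
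\end{lemma}

\begin{proof}
Put $u=\sqrt\gamma/8$, so that $u^2n\ge4m$, and choose $\nu\in(0,u^2]$ with $\nu\ln(e/\nu)\le u^2/4$. For a $k\times l$ standard Gaussian matrix with $k\ge l$, each of the singular value bounds $s_{\max}\le\sqrt k+\sqrt l+t$ and $s_{\min}\ge\sqrt k-\sqrt l-t$ fails with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{ds}. Let $W$ be an $m\times n$ standard Gaussian matrix and take $t=u\sqrt n$. There are at most $(e/\nu)^{\nu n}\le e^{u^2n/4}$ sets $\mathcal J$ of at most $\nu n$ columns. Hence, with probability at least $1-e^{-2}-e^{-1}>0$, we have $s_{\min}(W)\ge(1-2u)\sqrt n$ and $\|W_{\mathcal J}\|\le3u\sqrt n$ for all these sets. Fix such a $W$ and let $F=(WW^\top)^{-1/2}W$. Then $\|F_{\mathcal J}\|^2\le16u^2=\gamma/4$.

Let $\kappa=\sqrt{8/\nu}$, let $\mathrm{clip}$ truncate each coordinate at $\pm\kappa C/\sqrt n$, and let $\mathrm{soft}(y)=y-\mathrm{clip}(y)$. Both maps are $1$-Lipschitz in each coordinate. If $\|w\|\le2C$, then $\mathrm{soft}(F^\top w)$ has at most $\nu n/2$ nonzero entries. For two such vectors $w,w'$, let $\mathcal J$ be the union of the two supports. Then
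\[
\|F\,\mathrm{soft}(F^\top w)-F\,\mathrm{soft}(F^\top w')\|\le\|F_{\mathcal J}\|\,\|F_{\mathcal J}^\top(w-w')\|\le\tfrac\gamma4\|w-w'\|.
\]
So $w\mapsto x+F\,\mathrm{soft}(F^\top w)$ is a contraction of the ball of radius $2C$ into itself. Its fixed point $w(x)$ is Lipschitz in $x$ with constant $(1-\gamma/4)^{-1}\le1+\gamma/2$. Take $f(x)=\mathrm{clip}(F^\top w(x))$. Then $Ff(x)=w(x)-F\,\mathrm{soft}(F^\top w(x))=x$.
\end{proof}

The second lemma turns coins of unknown bias into an exact Gaussian. This is a problem of the Bernoulli factory type \cite{ko}, for which power series with nonnegative coefficients are a standard tool \cite{np,dughmi}. The task is to extend the Gaussian density off the line $P+Q=1$ so that its coefficients are nonnegative and its integral depends only on $P+Q$.

\begin{lemma}\label{lem:factory}
Let $A>0$, $\zeta\ge5A$, and $\lambda=(Z+\zeta)^2/8$ with $Z\sim\cN(0,1)$. Put $\pi_{kl}=\E[e^{-\lambda}\lambda^{k+l}]/(k!\,l!)$. For $P,Q\ge0$ with $S=P+Q<5$ and $D=P-Q$, define
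\begin{equation}\label{eq:G}
G(y;P,Q)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(5-S)y^2}{8}+ADy+\frac{2(\zeta^2-A^2D^2)}{5-S}-\frac{\zeta^2}{2}\Big).
\end{equation}
There are probability densities $q_{kl}$ on $\R$ such that $G(y;P,Q)=\sum_{k,l\ge0}\pi_{kl}\,q_{kl}(y)P^kQ^l$. When $S=1$, $G(\cdot\,;P,Q)$ is the density of $\cN(AD,1)$.
\end{lemma}

\begin{proof}
At $S=1$ the exponent is $-(y-AD)^2/2$. In general, it equals
\[
-\frac{5y^2}{8}-\frac{\zeta^2}{10}+\Big(\frac{y^2}{8}+\frac{2\zeta^2}{25}\Big)S+AyD
+\sum_{k\ge2}\frac{2S^{k-2}}{5^{k+1}}\Big((\zeta^2-25A^2)S^2+100A^2PQ\Big).
\]
Since $y^2/8+2A^2\ge A|y|$, every nonconstant coefficient of this series in $P,Q$ is nonnegative. Exponentiating gives $G=\sum G_{kl}(y)P^kQ^l$ with $G_{kl}\ge0$. Two Gaussian integrals show that
\begin{equation}\label{eq:mgf}
\int_\R G(y;P,Q)\,dy=\frac{2}{\sqrt{5-S}}\exp\Big(\frac{2\zeta^2}{5-S}-\frac{\zeta^2}{2}\Big)=\E e^{(S-1)\lambda}.
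\end{equation}
The right side equals $\sum\pi_{kl}P^kQ^l$. By Tonelli's theorem and comparison of coefficients, $\int G_{kl}=\pi_{kl}$. Set $q_{kl}=G_{kl}/\pi_{kl}$.
\end{proof}

Lemma~\ref{lem:factory} suggests the following \emph{ideal experiment}, in which client $i$ holds numbers $\xi_{ij}\in[-1,1]$ for $j\in[n]$. The PS draws independent copies $\lambda_1,\dots,\lambda_n$ of $\lambda$, and then conditionally independent $k_{ij}\sim\Poi(\lambda_j/N)$. We call $k_i=(k_{ij})_j$ the \emph{request} to client $i$ and $|k_i|=\sum_jk_{ij}$ its size. For each $j$, the client flips $k_{ij}$ independent $\pm1$ coins of mean $\xi_{ij}$. The requests and the outcomes form the \emph{record}. Let $h_{ij}^\pm$ count the outcomes $\pm1$, and let $h_j^\pm=\sum_ih_{ij}^\pm$. Independently for each $j$, the PS samples $Y_j$ from $q_{h_j^+h_j^-}$. Pooling biased coins in this way resembles the Poisson binomial mechanism \cite{pbm}, whose output is not Gaussian.

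Different coordinates are independent. Given $\lambda_j$, the counts $h_{ij}^\pm$ are independent Poisson variables with means $\lambda_jp_{ij}^\pm$, where the numbers $p_{ij}^\pm=(1\pm\xi_{ij})/(2N)$ sum to one. Therefore, for $t_i^\pm\in[0,1]$,
\begin{equation}\label{eq:joint}
\E\Big[q_{h_j^+h_j^-}(y)\prod_i(t_i^+)^{h_{ij}^+}(t_i^-)^{h_{ij}^-}\Big]
=G\Big(y;\sum_ip_{ij}^+t_i^+,\ \sum_ip_{ij}^-t_i^-\Big).
\end{equation}
Setting every $t_i^\pm=1$ gives
\begin{equation}\label{eq:Y}
Y_j\sim\cN\Big(\frac AN\sum_i\xi_{ij},\,1\Big).
\end{equation}

The requests have unbounded size, and discarding the large ones would destroy \eqref{eq:Y}. Instead, the PS draws a \emph{plan}, which gives each client one of three instructions. The client may be \emph{idle}. It may be \emph{asked} for the outcomes of a request. Finally, it may receive a request $k_i$ together with a uniformly random \emph{guess} of the outcomes. In this case it flips its coins and sends one bit, saying whether the guess was right. For every string $z$,
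\begin{equation}\label{eq:guess}
\Pr[\text{the guess is right and the outcomes are }z]=2^{-|k_i|}\Pr[\text{the outcomes are }z].
\end{equation}
Guessing a transcript is a familiar device in protocols that are allowed to abort \cite{kllrx}. The next lemma absorbs all wrong guesses into the probability of an empty request, so no abort is needed.

\begin{lemma}\label{lem:cap}
Suppose also that $\zeta\ge1$, and let $K=\lceil64n\zeta^2/N\rceil$. There is a random plan, independent of the $\xi_{ij}$, in which no client is asked for more than $K$ outcomes, and from whose replies the PS obtains a record with exactly the ideal law. The plan contains a guess with probability at most $2Ne^{-K/64}$. If it contains none, the record consists of the requests asked and the replies received.
\end{lemma}

\begin{proof}
Write $\Lambda=\sum_j\lambda_j$ and $T=NK/32\ge2n\zeta^2$.

First fix $\lambda_1,\dots,\lambda_n$ with $\Lambda\le T$. Let $\varpi$ be the conditional law of one client's request. Its size is Poisson with mean $\ell=\Lambda/N\le K/32$. Apply the following \emph{local rule} independently to each client. A request $k$ with $1\le|k|\le K$ is asked with probability $\varpi(k)$. A request with $|k|>K$ is issued with a guess, with probability $2^{|k|}\varpi(k)$. Otherwise the client is idle. An idle client or a wrong guess is recorded as the empty request.

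For $r\ge K$ we have $(2\ell)^r/r!\le(e/16)^r\le5^{-r}$. Also $\ell/(K+1)\le\ell/(1+\ell)\le1-e^{-\ell}$. The total probability assigned to guesses is thus
\begin{equation}\label{eq:local}
e^{-\ell}\sum_{r>K}\frac{(2\ell)^r}{r!}\le e^{-\ell}\frac{2\ell}{K+1}\sum_{r\ge K}5^{-r}\le2^{-K}e^{-\ell}(1-e^{-\ell}).
\end{equation}
Asking has probability at most $1-e^{-\ell}$. So the rule is well defined, and the client is idle with probability at least $e^{-2\ell}$. By \eqref{eq:guess}, each nonempty request and its outcomes are recorded with their ideal conditional probability. The same then holds for the empty request, and by independence for the whole record.

Now assign probabilities to plans in three parts.
\begin{enumerate}
\item Draw the $\lambda_j$, apply the local rule if $\Lambda\le T$, and restrict this law, without normalizing, to the event that $\Lambda\le T$ and some client is not idle. This part has mass at most $\E[1-e^{-2\Lambda}]$.
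\item For each nonzero array $k=(k_1,\dots,k_N)$ of total size $|k|$, assign mass $2^{|k|}\Pr[\text{the ideal requests are }k,\ \Lambda>T]$ to issuing all these requests with guesses. If every guess is right, record the requests and outcomes. Otherwise record the empty request for all clients. This part has mass at most $\E[e^{\Lambda}1_{\Lambda>T}]\le e^{-T}\E e^{2\Lambda}$.
\item Give the remaining mass to the plan in which all clients are idle.
\end{enumerate}
Taking $S=3$ in \eqref{eq:mgf} gives $\E e^{2\Lambda}=(\sqrt2e^{\zeta^2/2})^n\le e^{T/2}$. By Jensen's inequality, $\E e^{-2\Lambda}\ge e^{-T/2}$. The first two parts therefore have masses at most $1-e^{-T/2}$ and $e^{-T/2}$, and the remaining mass is nonnegative.

Consider a record that is not entirely empty. The first part contributes its ideal probability jointly with $\Lambda\le T$. By \eqref{eq:guess}, the second contributes its ideal probability jointly with $\Lambda>T$. All these records have the right probability, and hence so does the empty one. Finally, \eqref{eq:local} bounds the probability of a guess by $N2^{-K}+e^{-T/2}\le2Ne^{-K/64}$.
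\end{proof}

Our coins will be nearly fair, so $K$ of them can be conveyed with far fewer than $K$ bits. We use the greedy rejection sampler of Harsha et al.\ \cite{harsha} and their analysis of its index. We hold back a small uniform component to force it to stop. The one-bit case is in the spirit of \cite{bs}.

\begin{lemma}\label{lem:code}
Suppose a client knows the means of $r\le K$ independent $\pm1$ coins, each of magnitude at most $\xi\le1/8$, and the PS knows $r$, $K$ and $\xi$. With shared randomness, one prefix-free message lets them agree on an exact sample of the coins. The message has one bit if $K\xi\le1/4$ and at most $30K\xi$ bits otherwise. Its expected length is at most $8+3K\xi^2$.
\end{lemma}

\begin{proof}
Let $Z_0,Z_1,\dots$ be shared, independent and uniform on $\{\pm1\}^r$. The client sends an index $I$, and the sample is $Z_I$. If the means are $\xi_1,\dots,\xi_r$, the target density with respect to the uniform law is $L(z)=\prod_j(1+\xi_jz_j)$.

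If $K\xi\le1/4$, then $1/2\le L\le3/2$. Choose $I=1$ with probability $L(Z_1)-1/2$, and $I=0$ otherwise. The density of $Z_I$ is $(L-1/2)+1/2=L$.

Otherwise put $h=2K\xi$, so that $e^{-h}\le L\le e^h$. Starting from $\ell_0=0$, define
\[
L_t=\min\{L-e^{-h},\ell_t\},\qquad w_t=1-\E L_t(Z_0),\qquad\ell_{t+1}=\ell_t+w_t.
\]
At step $t\ge1$, stop and set $I=t$ with probability $(L_t-L_{t-1})(Z_t)/w_{t-1}\in[0,1]$. By induction, step $t$ is reached with probability $w_{t-1}$ and contributes $L_t-L_{t-1}$ to the output density. Since $w_t\ge e^{-h}$, we have $L_{t^*}=L-e^{-h}$ at $t^*=\lceil e^{2h}\rceil$. If the client has not stopped after step $t^*$, it sets $I=0$. This contributes the missing constant $e^{-h}$.

Encode $I+1$ by the Elias gamma code, with at most $1+2\log_2(I+1)$ bits. This never exceeds $1+2\log_2(3e^{4K\xi})\le30K\xi$. If $I=t\ge1$, then $L(Z_t)\ge\ell_{t-1}\ge(t-1)w_{t-1}$, so $I+1\le(2+L(Z_I))/w_{I-1}$. Moreover,
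\[
\sum_{t\ge1}(w_{t-1}-w_t)\ln\frac1{w_{t-1}}\le\int_0^1\ln\frac1w\,dw=1,\qquad
\E L(Z_I)=\prod_j(1+\xi_j^2)\le e^{K\xi^2}.
\]
Jensen's inequality gives $\E\ln(I+1)\le1+\ln3+K\xi^2$, and the bound on the expected length follows.
\end{proof}

Algorithm~\ref{alg} combines the four lemmas for the case $\rho\le m$. With $n$ and $\kappa$ from Lemma~\ref{lem:flat}, its parameters are
\begin{equation}\label{eq:par}
a=\frac{\kappa C}{s\sqrt n}=\kappa\sqrt{\frac{N\rho}{n}},\quad A=\max\{\kappa,8a\},\quad\xi=\frac aA,\quad\zeta^2=\frac{2000A^2}{\gamma},\quad K=\Big\lceil\frac{64n\zeta^2}{N}\Big\rceil.
\end{equation}
A client's seed consists of its own instruction and the strings $Z_t$ of Lemma~\ref{lem:code}, drawn independently for each client. The plan does not depend on the data, so it can be distributed in advance or along with the model. Unless it contains a guess, an instruction lists at most $K=O(1+\rho+m/N)$ coordinates.

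\begin{algorithm}[t]
\caption{One round of the proposed protocol, for $\rho\le m$}\label{alg}
\textbf{Setup at the PS:} Draw the plan of Lemma~\ref{lem:cap} and give each client its own instruction.

\smallskip\textbf{Client $i$:}
\begin{enumerate}\itemsep0pt
\item Set $\xi_{ij}=f(x_i)_j/(sA)\in[-\xi,\xi]$ for $j\in[n]$.
\item If asked, convey the requested coins by Lemma~\ref{lem:code}. If given a guess, flip the coins and send one bit saying whether it is right. If idle, send nothing.
\end{enumerate}
\textbf{Decoding at the PS:}
\begin{enumerate}\itemsep0pt
\item Form the record as in Lemma~\ref{lem:cap} and compute the pooled counts $h_j^\pm$.
\item Sample $Y_j$ from $q_{h_j^+h_j^-}$ independently for $j\in[n]$.
\item Output $\g=sFY$, update the model with $\g$, and broadcast it.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1]$ there is a constant $c$ such that, for all $m,N,C,\sigma$, a single protocol has the following properties. Here $\varepsilon'>0$ is arbitrary and $\varepsilon=\ln(1+p(e^{\varepsilon'}-1))$.
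\begin{enumerate}
\item[(a)] The protocol is exact, and $\g$ is $(\varepsilon,\,p\,\delta_G(\varepsilon',\mu))$-DP.
\item[(b)] Its lengths satisfy $b\le\lceil c\Psi\rceil$ and $\bar b\le c\big(1+m\log_2(1+\rho/m)\big)$.
\item[(c)] Let $\eta\in(0,1)$ and $m\ge(N+B^2)\ln(6N/\eta)$. The view of any coalition is $(\varepsilon,\delta)$-DP for the samples of the clients outside it, with
\[
\delta=p\,\delta_G\big(\varepsilon',(1+\gamma)\mu\big)+p\,e^{\varepsilon'}\eta.
\]
If $\rho>m$, this holds with $\eta=0$ and no condition on $m$.
\end{enumerate}
\end{theorem}

Part (a) gives the output law and the pair $(\varepsilon,\delta)$ of \cite[Theorem 1]{hg}. By part (b), every message has at most one bit once $N$ exceeds a constant multiple of $R^2+R\sqrt m$. If $\rho\le m$ and $m$ is too small for part (c), one can pad the gradients with zeros. This leaves $\bar b=O(1+\rho)$ and gives $b=O\big(\Psi+(1+B^2/N)\ln(6N/\eta)\big)$.

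\begin{proof}
Implicit constants depend only on $\gamma$.

\emph{Exactness and lengths for $\rho\le m$.} By Lemmas~\ref{lem:cap} and~\ref{lem:code}, the record in Algorithm~\ref{alg} has the ideal law. So \eqref{eq:Y} gives $sY\sim\cN(\frac1N\sum_if(x_i),s^2\I_n)$. Since $Ff(x_i)=x_i$ and $FF^\top=\I_m$, we obtain \eqref{eq:exact}.

Put $b_0=64n\zeta^2\xi/N=(128000/\gamma)\,nAa/N$. By \eqref{eq:par},
\[
\frac{nAa}{N}\le\kappa^2\sqrt{\frac{n\rho}{N}}+8\kappa^2\rho=O(\Psi),
\]
where we used $u\le2\log_2(1+u)$ for $0\le u\le2$. We have $K\xi\le b_0+1/8$. If $b_0\le1/8$, every message has at most one bit. Otherwise every message has at most $60b_0$ bits. In both cases $b\le\lceil60b_0\rceil$. Also $K\xi^2=O(1+na^2/N)=O(1+\rho)$ and $\rho\le m\log_2(1+\rho/m)$, which bounds $\bar b$.

\emph{Exactness and lengths for $\rho>m$.} Let $\sigma_0^2=\gamma\sigma^2/2$. By a volume argument, the ball has a $\sigma_0\sqrt m$-net with at most $(1+\sqrt{8\rho/(\gamma m)})^m$ points. Each client sends the nearest net point. It then runs the one-client version of Algorithm~\ref{alg} on the residual, with an independent seed, radius $\sigma_0\sqrt m$ and noise variance $\sigma_0^2$. For that run the parameter $\rho$ equals $m$, so it takes $O(m)$ bits. The PS obtains independent vectors with laws $\cN(x_i,\sigma_0^2\I_m)$. It averages them and adds $\cN(0,(1-\gamma/2)s^2\I_m)$. The result is exact, and all messages have $O(m\log_2(1+\rho/m))$ bits.

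\emph{From inputs to samples.} We use the following two facts, from \cite[Theorem 8]{bw} and \cite{bbg}.

\begin{lemma}\label{lem:dp}
Write $H(\mathsf P,\mathsf Q)=\sup_\cO\,[\mathsf P(\cO)-e^{\varepsilon'}\mathsf Q(\cO)]$.
\begin{enumerate}
\item[(i)] If $\mathsf P,\mathsf Q$ are Gaussian with identity covariance and their means are at distance at most $\mu$, then $H(\mathsf P,\mathsf Q)\le\delta_G(\varepsilon',\mu)$.
\item[(ii)] Let $\mathsf P=(1-p)\mathsf P_0+p\mathsf P_1$ and $\mathsf P'=(1-p)\mathsf P_0+p\mathsf P_1'$. If $H(\mathsf P_1,\mathsf P_0)$ and $H(\mathsf P_1,\mathsf P_1')$ are at most $\delta'$, then $\mathsf P(\cO)\le e^\varepsilon\mathsf P'(\cO)+p\delta'$ for every $\cO$.
\end{enumerate}
\end{lemma}

Fact (ii) follows from the identity $\mathsf P-e^\varepsilon\mathsf P'=p\,[\mathsf P_1-e^{\varepsilon'}((1-w)\mathsf P_0+w\mathsf P_1')]$, where $w=e^{\varepsilon-\varepsilon'}\le1$. We apply it after conditioning on all sampling decisions except the one for the replaced sample. The three resulting inputs of its owner are within $2C/B$ of each other, so (i) completes part (a).

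For part (c), we may assume that $N\ge2$ and that the coalition is $\{2,\dots,N\}$. Fix its inputs, and let $\mathsf V_x$ be the law of its view when $x_1=x$. By (ii), it suffices to show that
\begin{equation}\label{eq:goal}
H(\mathsf V_x,\mathsf V_{x'})\le\delta_G(\varepsilon',(1+\gamma)\mu)+e^{\varepsilon'}\eta\qquad\text{whenever }\|x-x'\|\le2C/B.
\end{equation}
If $\rho>m$, the view is a randomized function of $x_1/N+\cN(0,(1-\gamma/2)s^2\I_m)$. Since $(1-\gamma/2)^{-1/2}\le1+\gamma$, this gives \eqref{eq:goal} with $\eta=0$. From now on let $\rho\le m$, and put $\tau=\ln(6N/\eta)$.

\emph{Reduction to the ideal experiment.} Let the \emph{ideal view} consist of $Y$ and the counts $h_{ij}^\pm$ for $i\ge2$ in the ideal experiment. Given the counts, the order of the outcomes within each pair $(i,j)$ is uniform. Given the request and outcomes of a client that is asked, its strings $Z_t$, private randomness and message have a law that depends only on its own input, independently of everything else. These conditional laws, with $\g=sFY$, define a randomized map from ideal views to views that does not depend on $x_1$. (Define it arbitrarily if some request is larger than $K$.)

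By Lemma~\ref{lem:cap}, the law of the actual view, restricted to plans without a guess, is dominated by the law of the output of this map. Since $K\ge64m/N\ge64\tau$, the total variation distance between the two laws is at most $2Ne^{-\tau}=\eta/3$.

\emph{The coalition's counts given $Y$.} Fix a coordinate and drop the index $j$. Let $\theta=A\xi_1/N$ be the contribution of client 1 to the mean of $Y$, so that $|\theta|\le a/N\le A$. Put $\alpha=5-1/N\in[4,5]$, and
\[
\tilde P=\sum_{i\ge2}p_i^+t_i^+,\quad\tilde Q=\sum_{i\ge2}p_i^-t_i^-,\quad\tilde S=\tilde P+\tilde Q,\quad\tilde D=\tilde P-\tilde Q.
\]
By \eqref{eq:joint} with $t_1^\pm=1$, the generating function of the coalition's counts given $Y=y$ is proportional to
\begin{equation}\label{eq:cond}
\exp\Big(\frac{y^2}{8}\tilde S+Ay\tilde D+\frac{2\big(\zeta^2-(A\tilde D+\theta)^2\big)}{\alpha-\tilde S}\Big).
\end{equation}
For a word $z\in\{\pm1\}^k$, let $\chi_z$ be the monomial with a factor $\tilde P$ for each letter $+1$ and a factor $\tilde Q$ for each letter $-1$. Summing over words of length $k$,
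\[
\tilde S^k=\sum_z\chi_z,\qquad\tilde D\tilde S^{k-1}=\sum_zz_1\chi_z,\qquad\tilde D^2\tilde S^{k-2}=\sum_zz_1z_2\chi_z.
\]
Expanding $1/(\alpha-\tilde S)$, the exponent in \eqref{eq:cond} becomes a constant plus $\sum_zc_z\chi_z$, summed over nonempty words. For a word of length $k$,
\[
c_z=e_z(y)+\frac{\zeta^2}{\alpha^{k+1}}\big(1+u(\theta,z_1)\big),\qquad u(\theta,z_1)=-\frac{2\theta^2+4A\alpha\theta z_1}{\zeta^2},
\]
where
\[
e_z(y)=\begin{cases}\zeta^2/\alpha^2+y^2/8+Ayz_1,&k=1,\\ \alpha^{-k-1}(\zeta^2-2A^2\alpha^2z_1z_2),&k\ge2.\end{cases}
\]
The term $e_z(y)$ does not depend on $\theta$, and it is nonnegative because $\zeta^2\ge50A^2$. For $|\theta|\le A$ we have $|u|\le22A^2/\zeta^2\le0.011$ and $|\partial u/\partial\theta|\le24A/\zeta^2$.

Let $\bar\chi_z$ be the value of $\chi_z$ when all $t_i^\pm=1$. The conditional generating function is $\exp\sum_zc_z(\chi_z-\bar\chi_z)$, which describes the following compound Poisson law. Draw $\Poi(c_z\bar\chi_z)$ copies of each word $z$. Attribute each letter $\pm1$ independently to a client $i\ge2$, with probability proportional to $p_i^\pm$, and count the letters of each client.

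Only the second term of $c_z$ involves $\theta$. We generate its copies by drawing $\Poi(2\zeta^2\alpha^{-k-1}\bar\chi_z)$ \emph{candidates} and keeping each with probability $(1+u)/2$. The law of the candidates depends on neither $y$ nor $\theta$. Their total number $J$ is Poisson, with mean at most $2\zeta^2\sum_{k\ge1}\alpha^{-k-1}\le\zeta^2/6$. Each decision to keep a candidate can be made from the sign of an independent $\cN(\psi,1)$ variable, where $\psi=\Phi^{-1}((1+u(\theta,z_1))/2)$. Since $\Phi^{-1}$ is $3$-Lipschitz on $[0.49,0.51]$, the mean $\psi$ is $(36A/\zeta^2)$-Lipschitz in $\theta$.

\emph{Comparison with a Gaussian mechanism.} Condition on the candidates of all coordinates. The ideal view is then a randomized function, not depending on $x_1$, of a Gaussian vector with identity covariance. This vector consists of $Y$ and one variable for each candidate. Let $\Delta_j$ be the change in $\theta_j$ when $x$ is replaced by $x'$. The mean of the vector moves by a distance $\mu'$ with
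\[
\mu'^2\le\|\Delta\|^2+\Big(\frac{36A}{\zeta^2}\Big)^2X,\qquad X=\sum_j\Delta_j^2J_j.
\]
By Lemma~\ref{lem:flat}, $\|\Delta\|\le(1+\gamma/2)\mu$ and $|\Delta_j|\le d:=2a/N=\kappa B\mu/\sqrt n$. The $J_j$ are independent, and $e^v-1\le2v$ on $[0,1]$, so $\E e^{X/d^2}\le\exp(\zeta^2\|\Delta\|^2/(3d^2))$. By Markov's inequality, $X\le\zeta^2\|\Delta\|^2/3+d^2\tau$ except with probability $e^{-\tau}\le\eta/6$. Since $n\ge B^2\tau$ and $A\ge\kappa$, we have $d^2\tau\le A^2\mu^2$. Substituting $\zeta^2=2000A^2/\gamma$ gives, outside the exceptional event,
\[
\mu'^2\le\Big(1+\frac\gamma2\Big)^2\Big(1+\frac\gamma4\Big)\mu^2+\frac{\gamma\mu^2}{3000}\le(1+\gamma)^2\mu^2.
\]
Apply Lemma~\ref{lem:dp}(i) and average over the candidates. The two ideal views satisfy $H\le\delta_G(\varepsilon',(1+\gamma)\mu)+\eta/6$. Passing to the actual views adds at most $(1+e^{\varepsilon'})\eta/3$, which proves \eqref{eq:goal}.
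\end{proof}

\section{Lower Bounds}\label{sec:lower}
The two terms in $\Psi$ have different causes. The term $\rho/m$ is forced by the variance in \eqref{eq:exact}. Its proof is a standard rate-distortion argument, and bounds of this kind are known for unbiased compression (see \cite[Section 4.2]{csgm}). The term $\sqrt{\rho/(mN)}$ is the price of exactness under a hard budget. It comes from the max-information converse for channel simulation \cite{cubitt,cao}, applied to all messages together.

\begin{theorem}\label{thm:lower}
Every exact protocol, private against the clients or not, satisfies
\begin{equation}\label{eq:lower}
\bar b\ge\frac m4\log_2\Big(1+\frac{\rho}{3m}\Big),\qquad
b\ge\frac mN\log_2\Big(1+\sqrt{\frac{2N\rho}{\pi m}}\Big),
\end{equation}
and consequently $b\ge\lceil\Psi/24\rceil$. Every exact separable protocol satisfies
\begin{equation}\label{eq:sep}
b\ge\frac m2\log_2\Big(1+\sqrt{\frac{\rho}{\pi m}}\Big).
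\end{equation}
\end{theorem}

\begin{proof}
The cube $\mathcal C=[-C/\sqrt m,C/\sqrt m]^m$ lies in the ball. To prove \eqref{eq:lower}, include the clients' private randomness in $U$.

\emph{Expected length.} Let $X_1,\dots,X_N$ be independent and uniform on $\mathcal C$, with variance $V=C^2/(3m)$ in each coordinate. Given $U$ and all messages, the $X_i$ remain independent, and the law of $X_i$ depends only on $(U,M_i)$. Put $\hat X_i=\E[X_i\mid U,M_i]$ and $D_i=\E\|X_i-\hat X_i\|^2/(mV)$. The least mean squared error with which the PS can estimate $\sum_iX_i$ is then $mV\sum_iD_i$. By \eqref{eq:exact}, the best scalar multiple of $\g$ has error $mVN/r$, where $r=1+V/\sigma^2=1+\rho/(3m)$. Hence $\frac1N\sum_iD_i\le1/r$.

Let $I_i=I(X_i;U,M_i)$, in nats. The code is prefix-free, so $\bar b\ln2\ge I_i$. The Gaussian maximum entropy bound gives
\[
I_i\ge\frac m2\ln\frac{12V}{2\pi eVD_i}\ge\frac m2\ln\frac{0.7}{D_i}.
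\]
Also, $\E e^{\langle w,X_i\rangle}\le e^{V\|w\|^2/2}$ for all $w$. The variational formula for relative entropy, applied to the posterior of $X_i$ with $w=\hat X_i/V$, gives $I_i\ge\E\|\hat X_i\|^2/(2V)=\frac m2(1-D_i)$. Averaging over $i$ and using convexity,
\[
\bar b\ln2\ge\frac m2\max\Big\{1-\frac1r,\ \ln(0.7r)\Big\}\ge\frac m4\ln r.
\]
The last step uses the first entry for $r\le4$ and the second for $r\ge4$.

\emph{Worst-case length.} Given $U$, there are at most $2^{Nb}$ tuples of codewords. Let $\nu(\cO)$ be the expected number of tuples that the PS decodes to a point of $\cO$. This measure has mass at most $2^{Nb}$. If all clients hold $x\in\mathcal C$, the output law is $\cN(x,s^2\I_m)$, so $\nu$ dominates this law. Write $\varphi_x$ for its density. Using a countable dense set of $x$, we get
\[
2^{Nb}\ge\int_{\R^m}\sup_{x\in\mathcal C}\varphi_x(y)\,dy=\Big(1+\frac{2C}{s\sqrt{2\pi m}}\Big)^m,
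\]
which is the second bound in \eqref{eq:lower}.

If $N\rho\ge m$, then $\Psi\le m\log_2(1+2\rho/m)\le6m\log_2(1+\rho/(3m))\le24\bar b\le24b$. If $N\rho<m$, then $\Psi\le3\sqrt{m\rho/N}$, while $\log_2(1+u)\ge u$ on $[0,1]$ gives $b\ge\sqrt{2m\rho/(\pi N)}\ge\Psi/4$. As $b$ is an integer, $b\ge\lceil\Psi/24\rceil$.

\emph{Separable protocols.} For fixed inputs, $\g$ is a Gaussian sum of independent vectors. By Cram\'er's theorem \cite{cramer}, applied to every linear functional, each summand is Gaussian, possibly degenerate. Varying $x_i$ alone shows that $Nd_i(M_i,U_i)$ has mean $x_i$ plus a constant, and a covariance $\Sigma_i$ that does not depend on $x_i$. Since $\sum_i\operatorname{tr}\Sigma_i\le Nm\sigma^2$, some $\Sigma_i$ has at least $k=\lceil m/2\rceil$ eigenvalues that are at most $2\sigma^2$. Restrict the input to the span of $k$ corresponding eigenvectors, subtract the constant from the output, and project it onto this span. Add independent Gaussian noise to make the covariance $2\sigma^2\I_k$. This is an exact one-client protocol in dimension $k$ with parameter $\rho/2$. By \eqref{eq:lower}, $b\ge k\log_2(1+\sqrt{\rho/(\pi k)})$, which implies \eqref{eq:sep}.
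\end{proof}

Taking $\gamma=1$ in Theorem~\ref{thm:main}, the optimal worst-case length lies between $\lceil\Psi/24\rceil$ and $\lceil c\Psi\rceil$ for an absolute constant $c$. The expected length of the same protocol is optimal up to a constant factor and a constant number of bits.

The bound \eqref{eq:sep} is also tight. Let every client run the one-client protocol of Theorem~\ref{thm:main} with an independent seed, and let the PS average the results. This protocol is separable and exact, and has $b=O(1+m\log(1+\sqrt{\rho/m}))$. Thus even with the independent seeds of \cite{hg}, the cost falls from at least $m$ bits to $O(1+\sqrt{m\rho})$ bits. Table~\ref{tab} shows the further saving when separability is dropped.

\section{Conclusion}
We have determined the order of the worst-case uplink cost of exactly Gaussian aggregation with a trusted PS. One protocol attains it, has an expected length of optimal order, and keeps nearly the privacy of the central Gaussian mechanism against any coalition of clients.

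The results are information-theoretic, and we report no experiments. We assume exact real arithmetic, our constants are large, and the running time of the sampler in Lemma~\ref{lem:code} can be exponential in the bit budget. The optimal protocol also relies on the PS correlating the clients' instructions. We do not know whether $O(1+\Psi)$ bits are achievable with independent seeds and a joint decoder. The sharp constants remain open as well.

\end{document}
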